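# A SHORT PROOF OF GLOBAL CONVERGENCE FOR SMOOTHING ALTERNATING MINIMIZATION IN SUM-MIN CLUSTERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the algorithm SAMBA of Sabach, Teboulle and Voldman for minimizing a sum of minima of smoothed convex functions. Their main theorem says that, for semi-algebraic data, the centers of every bounded run have finite length and converge, and that every limit point of the run is critical. We give a short proof of the full theorem, with an arbitrary resolution of ties. It replaces the nonsmooth Kurdyka-Łojasiewicz theorem and the abstract descent framework by one application of convexity and an elementary lemma on plane sets. The only result used without proof, beyond basic analysis, is the Tarski-Seidenberg principle.

**Key words:** Sum-min problems, center-based clustering, alternating minimization, smoothing, semi-algebraic sets, finite length.

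*Mathematics Subject Classification.* 90C26, 90C30, 65K05.

## 1. Introduction

Center-based clustering represents data $a^1,\ldots,a^m\in\mathbb R^n$ by $k$ centers $x=(x^1,\ldots,x^k)$, and charges each data point for the center that serves it best. This leads to the nonconvex and nonsmooth problem

$$\text{(P)}\qquad \min_{x\in\mathbb R^{nk}}\ f(x):=\sum_{i=1}^m\min_{1\le l\le k}d^i(x^l).$$

The choice $d^i(u)=\|u-a^i\|^2$ gives the $k$-means problem. Sabach, Teboulle and Voldman [15] took $d^i$ to be a smoothing of a nonsmooth convex function, such as $\|u-a^i\|$. Their method, SAMBA, alternates an optimal assignment with one gradient step for each center. Their main result [15, Theorem 4.2] establishes its global convergence, including the finite length of the sequence of centers.

The proof in [15] adapts the framework of [6]. It verifies a sufficient decrease condition and a subgradient bound at the new iterate, and then proves an abstract convergence theorem through a study of the set of limit points. That theorem rests on two imported results: the nonsmooth Kurdyka-Łojasiewicz (KL) theorem [4] and its uniformization [6]. Other general convergence theorems, such as those of [7, 14], also take a KL inequality as input.

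Several later works treat related methods. Ding et al. [8] obtain rates for gradient norms, and Van Dessel and Glineur [16] prove that accumulation points are critical. Closest to SAMBA is the method of Armacki et al. [2], whose centers converge without any semi-algebraic assumption. Their theorem concerns hard assignments and one fixed step size shared by all centers, and it does not assert finite length.

Our goal is to prove [15, Theorem 4.2] directly. The main observation is that an assignment which is optimal at a point $x$ near $\bar x$ is also optimal at $\bar x$. Thus $f(x)$ and $f(\bar x)$ are two values of *the same convex function*. If $g$ is the gradient of that function at $x$, then

$$f(x)-f(\bar x)\le\|g\|\,\|x-\bar x\|.$$

Hence the ratio of the objective gap to $\|g\|$ tends to zero with the gap. A semi-algebraic quantity that tends to zero does so at a power rate, and finite length follows from a telescoping sum.

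The ingredients have precedents. The local stability of optimal assignments is well known; see, e.g., [2, 16]. For a single convex function, gradient inequalities are derived from convexity and growth estimates in [4, 5], and Li and Pong [12] pass KL exponents from finitely many functions to their minimum. The use of the Tarski-Seidenberg principle to obtain power bounds is classical; see Hörmander [9]. The telescoping argument is due to Łojasiewicz [13], and appears in discrete form in [1]. Our contribution is to combine these ideas so that the required gradient inequality is proved in a few lines, for all optimal assignments at once. The abstract theorem [15, Theorem 4.1] is then unnecessary, and we do not reprove it.

Sections 2 and 3 recall the model and the algorithm. The convergence proof is in Section 4, with one short lemma proved in the appendix. Section 5 deduces the clustering result [15, Theorem 5.1].

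**Notation.** All norms are Euclidean. We write $\Delta$ for the unit simplex of $\mathbb R^k$, and call an element $w=(w^1,\ldots,w^m)$ of $\Delta^m$ an *assignment*. A point $z^*$ is *critical* for a function $F$ if $0$ lies in the limiting subdifferential $\partial F(z^*)$. By the definition of $\partial F$, this holds whenever $F(z^*)$ is finite and $F(z)\ge F(z^*)+o(\|z-z^*\|)$ as $z\to z^*$.

## 2. The Smoothed Constrained Model

The smoothing parameter $s$ is fixed throughout, so we write $d^i$, $H$ and $F$ for the functions called $d^i_s$, $H_s$ and $F_s$ in [15]. As in [15, Definition 2.1], we assume for each $i=1,\ldots,m$ that:

- $d^i:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable.
- There is a continuous function $\ell^i:\mathbb R^n\to[0,\infty)$ such that

$$d^i(v)\le d^i(u)+\langle\nabla d^i(u),v-u\rangle+\frac{\ell^i(u)}2\|v-u\|^2,\qquad\forall\,u,v\in\mathbb R^n.\tag{2.1}$$

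Set

$$H(x,w):=\sum_{i=1}^m\sum_{l=1}^k w^i_l\,d^i(x^l).$$

The smoothed objective $F(x,w)$ equals $H(x,w)$ if $w\in\Delta^m$, and $+\infty$ otherwise. For each $w\in\Delta^m$, the function $H(\cdot,w)$ is convex and bounded below by the continuous function $f$. The set of optimal assignments at $x$ is

$$W(x):=\{w\in\Delta^m:\ H(x,w)=f(x)\}.$$

An assignment $w$ belongs to $W(x)$ exactly when $w^i_l=0$ for every pair $(i,l)$ with $d^i(x^l)>\min_j d^i(x^j)$. The finitely many strict inequalities of this kind that hold at a point $\bar x$ also hold nearby. Therefore

$$W(x)\subseteq W(\bar x)\quad\text{for all $x$ sufficiently close to $\bar x$}.\tag{2.2}$$

## 3. The Algorithm SAMBA

In this notation, the method of [15] reads as follows.

> **SAMBA**
>
> (1) Initialization: fix $\beta>0$ and $x(0)\in\mathbb R^{nk}$.
>
> (2) General step ($t=0,1,\ldots$):
>
> (a) Assignment: choose any $w(t+1)\in W(x(t))$.
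>
> (b) Center update: let $g(t)=(g^1(t),\ldots,g^k(t)):=\nabla_xH(x(t),w(t+1))$, and for $l=1,\ldots,k$ set
>
> $$L^l(t):=\max\Big\{\beta,\ \sum_{i=1}^m w^i_l(t+1)\,\ell^i(x^l(t))\Big\},\qquad x^l(t+1):=x^l(t)-\frac{g^l(t)}{L^l(t)}.\tag{3.1}$$

**Remark 3.1.** The lower bound $\beta$ is the safeguard of [15, Remark 3.1], which is in force in the convergence analysis there. Step (a) allows a tied data point to be shared among several centers in any proportions.

## 4. Convergence Analysis

We first prove an inequality that does not depend on the algorithm, and then apply it to the iterates.

### 4.1. A Gradient Inequality

A set is *semi-algebraic* if it is a finite union of sets defined by finitely many real polynomial equations and inequalities. A function is semi-algebraic if its graph is. We use the following standard fact.

**Tarski-Seidenberg principle** [3, Section 2.2]. *A set defined from finitely many semi-algebraic conditions by Boolean operations and quantifiers over real variables is semi-algebraic.*

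The next lemma turns convergence to zero into a power bound. Its proof, given in the appendix, uses only the definition of a semi-algebraic set.

**Lemma 4.1.** *Let $S\subseteq(0,\infty)^2$ be semi-algebraic. Suppose that $e_j\to0$ for every sequence $(r_j,e_j)\in S$ with $r_j\to0$. Then there exist $\alpha,\eta\in(0,1)$ such that $e\le r^\alpha$ for all $(r,e)\in S$ with $r<\eta$.*

In our model, convexity supplies the hypothesis of this lemma.

**Proposition 4.1** (Gradient inequality)**.** *Let each $d^i$ be semi-algebraic, and fix $R>0$ and $c\in\mathbb R$. There exist $\alpha,\eta\in(0,1)$ such that*

$$\|\nabla_xH(x,w)\|\ge(f(x)-c)^{1-\alpha}\tag{4.1}$$

*whenever $\|x\|\le R$, $w\in W(x)$ and $0<f(x)-c<\eta$.*

*Proof.* Let $S$ be the set of pairs $(r,e)\in(0,\infty)^2$ for which there exist $x$ and $w$ with

$$\|x\|\le R,\qquad w\in W(x),\qquad r=f(x)-c,\qquad e\,\|\nabla_xH(x,w)\|\le r.\tag{4.2}$$

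The relation $p=\nabla d^i(u)$ is equivalent to "$d^i(v)\ge d^i(u)+\langle p,v-u\rangle$ for all $v$". Hence $S$ is semi-algebraic by the Tarski-Seidenberg principle.

Let $(r_j,e_j)\in S$ with $r_j\to0$, and choose corresponding points $(x_j,w_j)$ in (4.2). Suppose that $e_j\not\to0$. Passing to a subsequence, we may assume that $\inf_je_j>0$ and $x_j\to\bar x$. Then $f(\bar x)=c$, so (2.2) gives $H(\bar x,w_j)=c$ for all large $j$. By the convexity of $H(\cdot,w_j)$,

$$r_j=H(x_j,w_j)-H(\bar x,w_j)\le\|\nabla_xH(x_j,w_j)\|\,\|x_j-\bar x\|\le\frac{r_j}{e_j}\,\|x_j-\bar x\|.$$

Thus $e_j\le\|x_j-\bar x\|\to0$, a contradiction.

Lemma 4.1 therefore applies and provides $\alpha$ and $\eta$. Take $x$ and $w$ as in the statement, and put $r=f(x)-c$. If (4.1) failed, then (4.2) would hold for some $e>r^\alpha$, contrary to the lemma. □

### 4.2. Global Convergence of SAMBA

We can now prove [15, Theorem 4.2].

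**Theorem 4.1** (Global convergence)**.** *Let each $d^i$ be semi-algebraic, and let $\{(x(t),w(t))\}$ be a bounded run of SAMBA. Then*

$$\sum_{t=0}^\infty\|x(t+1)-x(t)\|<\infty,$$

*and $x(t)$ converges to a point $x^*$. Moreover, $(x^*,w^*)$ is critical for $F$ whenever $w^*$ is a limit point of $\{w(t)\}$.*

*Proof.* Choose $R>0$ with $\|x(t)\|\le R$ for all $t$. Since the $\ell^i$ are continuous, there is $M$ such that $\beta\le L^l(t)\le M$ for all $l$ and $t$.

*Descent.* Apply (2.1) with $u=x^l(t)$ and $v=x^l(t+1)$, multiply by $w^i_l(t+1)$, and sum over $i$ and $l$. Using (3.1) and $H(x(t),w(t+1))=f(x(t))$, we get

$$f(x(t+1))\le H(x(t+1),w(t+1))\le f(x(t))-\sum_{l=1}^k\frac{\|g^l(t)\|^2}{2L^l(t)}.$$

The bounded sequence $f(x(t))$ therefore decreases to a limit $c$, and the gaps $r_t:=f(x(t))-c\ge0$ satisfy

$$r_t-r_{t+1}\ge\frac{\|g(t)\|^2}{2M}.\tag{4.3}$$

*Finite length.* Take $\alpha$ and $\eta$ from Proposition 4.1, and choose $T$ with $r_T<\eta$. Let $t\ge T$. If $r_t>0$, the concavity of $r\mapsto r^\alpha$, followed by (4.3) and (4.1), gives

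$$r_t^\alpha-r_{t+1}^\alpha\ \ge\ \alpha\,\frac{r_t-r_{t+1}}{r_t^{1-\alpha}}\ \ge\ \frac{\alpha}{2M}\,\frac{\|g(t)\|^2}{r_t^{1-\alpha}}\ \ge\ \frac{\alpha}{2M}\,\|g(t)\|.$$

If $r_t=0$, the first and last expressions both vanish by (4.3). Summing over $t\ge T$ yields

$$\sum_{t\ge T}\|x(t+1)-x(t)\|\le\frac1\beta\sum_{t\ge T}\|g(t)\|\le\frac{2M}{\alpha\beta}\,r_T^\alpha<\infty.$$

Hence $x(t)$ converges to some $x^*$, and $g(t)\to0$.

*Criticality.* Let $w(t_j+1)\to w^*$, and put $z^*=(x^*,w^*)$. By continuity, $\nabla_xH(z^*)=0$ and $w^*\in W(x^*)$. Since $H$ is linear in $w$, every $z=(x,w)$ with $w\in\Delta^m$ satisfies

$$\langle\nabla H(z^*),z-z^*\rangle=H(x^*,w)-H(x^*,w^*)\ge0.$$

As $H$ is differentiable, it follows that $F(z)\ge F(z^*)+o(\|z-z^*\|)$. Thus $0\in\partial F(z^*)$. □

## 5. SAMBA for Clustering with Euclidean Norms

Both smoothings of $\|u-a^i\|$ considered in [15] have the form $d^i(u)=\phi(\|u-a^i\|^2)$, with $\ell^i(u)=2\phi'(\|u-a^i\|^2)$. For $s>0$, they are:

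(a) *Direct smoothing:* $\phi(\tau)=\sqrt{\tau+s^2}$, so that $\ell^i(u)=(\|u-a^i\|^2+s^2)^{-1/2}$.

(b) *Moreau smoothing:* $\phi(\tau)=\tau/(2s)$ for $\tau\le s^2$ and $\phi(\tau)=\sqrt\tau-s/2$ for $\tau>s^2$, so that $\ell^i(u)=1/\max\{\|u-a^i\|,s\}$.

The usual majorization from iteratively reweighted least squares (see, e.g., [10, 11]) treats both at once, and we recover [15, Theorem 5.1].

**Theorem 5.1.** *With either smoothing, every run of SAMBA is bounded and satisfies the conclusions of Theorem 4.1.*

*Proof.* Each $d^i$ is continuously differentiable and semi-algebraic, with $\nabla d^i(u)=\ell^i(u)(u-a^i)$. It is convex because $\rho\mapsto\phi(\rho^2)$ is convex and nondecreasing on $[0,\infty)$. Since $\phi$ is concave,

$$d^i(v)\le d^i(u)+\frac{\ell^i(u)}2\left(\|v-a^i\|^2-\|u-a^i\|^2\right),$$

and expanding the squares gives (2.1). The update (3.1) becomes

$$x^l(t+1)=\Big(1-\sum_{i=1}^m\lambda_i\Big)x^l(t)+\sum_{i=1}^m\lambda_ia^i,\qquad\lambda_i:=\frac{w^i_l(t+1)\,\ell^i(x^l(t))}{L^l(t)}.$$

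Here $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$. All centers therefore stay in the convex hull $K$ of the data and the initial centers, and Theorem 4.1 applies. □

**Remark 5.1.** When the safeguard is inactive, $\sum_i\lambda_i=1$ and the update is the weighted mean of [15, Lemma 5.2]. For hard assignments, this holds for every nonempty cluster as soon as $\beta\le\min_i\min_{u\in K}\ell^i(u)$. The center of an empty cluster does not move.

## 6. Appendix: Proof of Lemma 4.1

Let $P(r,e)$ be the product of the nonzero polynomials in a description of $S$. Near a point where $P\ne0$, all these polynomials have constant sign. Hence $P$ vanishes on the boundary of $S$. Dividing $P$ by a power of $r$ does not change its zeros with $r>0$, so we may assume that $P(0,\cdot)$ is not the zero polynomial.

Let $C>0$ be a Lipschitz constant for $P$ on $[0,1]^2$, and let $N\ge2$ exceed the order of vanishing of $P(0,\cdot)$ at $0$. Then there is $\varepsilon\in(0,1)$ such that

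$$Ce^N\le|P(0,e)|\qquad\text{for }0<e\le\varepsilon.$$

By hypothesis, there is $\eta\in(0,1)$ such that $e\le\varepsilon$ for all $(r,e)\in S$ with $r<\eta$. Given such a pair, let $\bar e:=\sup\{e':(r,e')\in S\}\in[e,\varepsilon]$. The point $(r,\bar e)$ lies on the boundary of $S$, so $P(r,\bar e)=0$. Consequently,

$$Ce^N\le C\bar e^{\,N}\le|P(0,\bar e)-P(r,\bar e)|\le Cr.$$

This proves the lemma with $\alpha=1/N$. □
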